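# Lower Bounds for Context-Dependent Evolutionary Models at Long Divergence Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for approximating marginal sequence likelihoods under neighbor-dependent substitution models require a short divergence time $T$. We determine how far this requirement can be relaxed in the worst case. We construct one model on the DNA alphabet, with contiguous contexts of a fixed (large) size, strictly positive constant rates and three classes of sites. When the site classes, the two sequences and $T$ are the input, approximating its likelihood is NP-hard under randomized reductions. Under the randomized exponential time hypothesis it requires time $\exp(T/\operatorname{polylog}T)$, even if all clusters of observed mutations have polylogarithmic size. A short complementary argument gives running time $(ne^T/\varepsilon)^{O(1)}$ for length $n$ and relative error $\varepsilon$ in every neighborhood model with rates bounded above and below. Under the same hypothesis, polynomial-time approximation for this family therefore ends at $T=\log n$, up to a power of $\log\log n$. The proof builds a noisy one-dimensional system that computes reliably and then erases every trace of its computation.

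## 1. Introduction

Suppose that a sequence $\mathbf x$ of length $n$ evolves for time $T$ under a Markov model of substitution. Likelihood methods in phylogenetics rest on the probability $p_T(\mathbf y\mid\mathbf x)$ that it arrives at $\mathbf y$. For independent sites this is a product of $n$ explicit factors. In a *dependent site model* (DSM), rates depend on the surrounding letters and the product formula is lost. Examples include models of CpG mutability [8, 10] and somatic hypermutation [17].

Mathews and Schmidler gave finite-sample guarantees for this problem. Their importance sampler [12] has cost exponential in the number $r$ of observed mutations. Their sequential Monte Carlo (SMC) algorithm [13] reduces the exponent to $r_\star$, the size of the largest cluster of observed mutations. Both results assume $T=O(r/n)$ and $r=O(\sqrt n)$, and the lower bound in [12] concerns importance sampling only. This leaves open whether a better kernel, or a different algorithm, could handle small clusters at every divergence time.

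We show that none can, under standard complexity assumptions. For one fixed neighborhood model with site-dependent base rates, as permitted in [13], approximation is NP-hard under randomized reductions. Under the randomized exponential time hypothesis, the worst-case cost is exponential in $T$, up to logarithmic factors in the exponent. A simple algorithm matches this dependence.

Inference in general continuous-time Bayesian networks is known to be NP-hard [15], but there the dependence graph is part of the input and can encode a formula. Here the graph is a line and every substitution has a rate bounded below by a constant. This creates two difficulties.

First, any stored letter is overwritten in constant expected time, so a computation needs error correction in one dimension. Cirel'son [3] achieved reliable storage with rules that vary in space and time. Gács [6, 7] achieved reliable computation with homogeneous rules, including in continuous time. We use their idea of a hierarchy in which blocks simulate more reliable cells.

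Second, the likelihood refers to one complete sequence $\mathbf y$, which the reduction must produce without knowing a satisfying assignment. A reliable computer may keep traces of that assignment in its clocks and work space, so reliability alone is not enough. Our hierarchy falls silent when the simulated computation ends. Its state then coincides, with high probability, with that of a system which never computed anything. We give the construction in full and do not use the theorems of [3, 6, 7].

Section 2 sets up the problem and Section 3 states the results. Section 4 constructs one level of the hierarchy, and Section 5 proves the lower bound. Section 6 discusses limitations. Appendix A proves the upper bound.

## 2. Background and Notation

### 2.1. Neighborhood Models

Let $\mathscr A$ be an alphabet of size $a\ge2$. The context of site $i$ is $\tilde x_i=(x_{i-k/2},\dots,x_{i+k/2})$, where positions outside the sequence are read as a fixed letter. As in [13], site $i$ changes to $b\ne x_i$ at rate
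$$\tilde\gamma_i(b;\tilde x_i)=\gamma_i(b;x_i)\,\phi(b;\tilde x_i).$$
The base rates $\gamma_i$ may depend on the site, the multiplier $\phi$ may not, and both are strictly positive. Join two sites at which $\mathbf x$ and $\mathbf y$ differ if their contexts overlap. The components of this graph are *islands*, and $r_\star$ is the size of the largest.

### 2.2. The Computational Problem

A *three-class model* fixes $\mathscr A$, $k$, $\phi$ and three base rate functions, all with rational values. An instance consists of a class for each site, sequences $\mathbf x,\mathbf y$, and an integer $T$ written in unary. Algorithms may be randomized and must succeed with probability at least $3/4$.

By ETH we mean the randomized exponential time hypothesis. Through the sparsification lemma [9], it implies that no randomized algorithm decides 3-SAT with $m_0$ clauses in time $2^{o(m_0)}$.

We use the quasilinear PCP theorem [1, 5], with the standard reduction to bounded occurrences [14], in the following form.

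**Gap theorem.** *There are constants $\delta,d>0$ and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to 3-CNF formulas with $m$ clauses, where $m_0\le m\le m_0\log^{O(1)}m_0$ and each variable occurs in at most $d$ clauses. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least $\delta m$ clauses of the output.*

## 3. Main Results

**Theorem 1.** *For every alphabet with at least two letters there are a three-class model and a constant $C$ with the following properties. Consider the task of approximating $p_T(\mathbf y\mid\mathbf x)$, for large $T$, within a factor $\exp(T/\log^CT)$.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, it has no polynomial-time algorithm.*
2. *Under ETH, it has no algorithm with running time $n^{O(1)}\exp\big(r_\star^{O(1)}+T/\log^CT\big)$.*
3. *Under ETH, it has no polynomial-time algorithm on instances with $T\le\log n\,(\log\log n)^C$.*

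*All three statements remain true for instances with $r_\star\le\log^Cn$.*

No rate in this model depends on $n$ or $T$. Part 2 shows that a bound of the form $\mathrm{poly}(n,T)\exp(cr_\star)$, as in [13], cannot hold for all $T$ under ETH. This applies to SMC with any mutation kernel and any tempering schedule, and to every other algorithm.

The next result shows that Theorem 1 is nearly sharp. It is much easier, and is the analogue of a bound of Crosson and Harrow [4] for thermal states of certain quantum spin chains.

**Theorem 2.** *Fix $a$, $k$, and positive lower and upper bounds on the rates $\tilde\gamma_i$. For all $\mathbf x,\mathbf y$ and $T>0$, the likelihood can be approximated with relative error $\varepsilon\in(0,1)$ in randomized time $(ne^T/\varepsilon)^{O(1)}$.*

**Corollary 1.** *Every three-class model has a fully polynomial randomized approximation scheme for $T=O(\log n)$. Under ETH, some three-class model on the DNA alphabet has none for $T\le\log n\,(\log\log n)^C$.*

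The tractable range includes the times $T=O((r/n)\log n)$ raised in the concluding section of [13].

## 4. A Fault-Tolerant Simulation That Falls Silent

This section is deterministic.

### 4.1. Background and Notation

An *array* of width $s$ has cells $1,\dots,\ell$, states $z_i\in\{0,1\}^s$, and rules $f_i$ with $f_i(0,0,0)=0$. The two end rules ignore their missing neighbor. A *run* is an initial state followed by a sequence of timed events, finitely many in bounded time. Each event is either an *update*
$$z_i\leftarrow f_i(z_{i-1},z_i,z_{i+1})$$
or an *error*, which overwrites one cell arbitrarily.

Time is cut into equal *periods* $0,1,\dots$. The *box* $u=(i,t)$ is cell $i$ during period $t$. Its *fault count* $F(u)$ is the number of errors in it, plus one if it contains no update. Let $W(u)$ be the set of boxes $(i',t')$ with $|i'-i|\le20$ and $|t'-t|\le1$. It has at most 123 elements.

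**Theorem 3.** *There are absolute constants $s_0,C_0$ with the following property. Let $\mathcal M$ be an array of width $s$ whose rules have circuits of size at most $S\ge s$, and let $R$ be odd. In polynomial time one can construct an array $\mathcal M'$ of width $s_0$, with a block of $Q$ cells for each cell of $\mathcal M$, and an integer $U$. The numbers $Q,U$ depend only on $R,s,S$, and $14Rs\le Q<U\le(2RS)^{C_0}$.*

*A cell state is encoded by writing $R$ copies of it in $Rs$ designated cells of its block, one bit per cell, and zeros everywhere else. Every run of $\mathcal M'$ from the encoding of $z$ determines a run of $\mathcal M$ from $z$, with periods $U$ times as long. For $u=(i,t)$, let $H(u)$ be the total fault count of $\mathcal M'$ in the region occupied by $W(u)$. Then:*

*(a) $F(u)\le C_0s^2H(u)/\lceil R2^{-s}\rceil$.*

*(b) If $t\ge1$, $H(u)=0$, and some bit of $z_i$ is constant during periods $t-1,t,t+1$, then all its copies have that value throughout period $t$.*

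*(c) If $t\ge1$, $H(u)=0$, and $\mathcal M$ is zero throughout $W(u)$, then block $i$ is zero throughout period $t$.*

For large $R$, part (a) reduces the number of faults. Since $s_0$ does not depend on $R$, the theorem can be iterated. Part (c) will give erasure.

### 4.2. Construction

The stored copies are maintained by controllers. A controller is unprotected and may compute nonsense after an error. However, each of its computations can overwrite only one copy, and the next computation starts afresh.

**Banks.** The designated cells of block $i$ form *bank* $i$. It has $R$ *slots* of $s$ consecutive cells, each holding one *stored bit*. A bank is *uniform* if its slots agree. Its *plurality* is its most frequent slot value, with ties broken in a fixed order. If bank $i$ has plurality $\sigma$, there are two ways to write one of its slots:

- A *repair* writes $\sigma$.
- An *advance* writes $f_i(\sigma_-,\sigma,\sigma_+)$. It is allowed only when banks $i\pm1$ are uniform with values $\sigma_\pm$.

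**Controllers.** Controller $q$ is responsible for cells $4q-3,\dots,4q$. Its *window* consists of blocks $4q-4,\dots,4q+1$. The first four banks of the window are its left side and the last four are its right side. Absent banks are treated as uniform and zero.

A *session* on one side is a list of $6R$ instructions. The first $4R$ repair every slot of the four banks. Then, for each of the two middle banks in turn, the first $(R+1)/2$ slots are advanced and the others repaired. Disallowed advances are skipped. Without interference, a session makes all four banks uniform and then applies one update to each middle cell.

Consecutive controllers share two banks. One cell in the shared blocks holds a queue of at most two names. In a single update, a controller can add its own name at the back, remove it, or test whether it is first. A side with no neighboring controller needs no queue.

Controllers $q$ and $q+2$ have disjoint windows, so two *tracks* of work space per cell suffice. Simultaneous operations by the two tracks on a shared field are applied in a fixed order.

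**Sweeps.** We use the wave protocol of Bui, Datta, Petit and Villain [2]. Number the cells of a window $0,\dots,L$, and call cell 0 the *root*. On the controller's track each cell has a phase. Updates change the phase of cell $j\ge1$ as follows, with conditions on the right neighbor dropped when $j=L$.

| Change | Condition |
|---|---|
| idle → out | left neighbor is out and right neighbor is idle |
| out → back | right neighbor is back |
| back → idle | left neighbor is not out |

The root may *launch* (idle → out) when cell 1 is idle. It *returns* (out → idle) when cell 1 is back.

A cell turning out reads a message from its left neighbor. A cell turning back, or the returning root, reads one from its right. At that moment it may rewrite its fields and set its own message, which is then fixed until its phase changes. Idle cells hold no message.

**Jobs.** Each track cell also has a tape symbol, a timer bit, a counter bit and a flag. The root has a mode, which is *rest*, *work* or *close*. It launches whenever it may, except that in rest mode it waits for its flag to be raised. The mode determines the kind of sweep.

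- From rest, an *opening* sweep clears the tape and timer and places the head of a Turing machine. The mode becomes work.
- A *work* sweep performs one machine step and increments the binary timer. An overflow, reported on return, changes the mode to close.
- A *closing* launch resets the mode to rest. On its way out, the sweep clears the tape and timer. Its message carries a permit to copy $s$ bits from the tape into the first slot marked on the tape. The permit expires at the end of that slot, or as soon as a copy in progress finds itself outside a slot. No other operation writes a bank.

A *job* lasts from an opening launch to the return of the next closing sweep. The Turing machine is fixed. It can read stored bits, use the queues, edit the counter $c$, and read circuits for the $f_i$, which are built into the cell-dependent rules of $\mathcal M'$. It does the following.

1. If $c=0$, it sets $c=1$.
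2. If $1\le c\le12R$, then $c$ names an instruction of the left session ($c\le6R$) or the right session. The machine leaves the queue of the other side and joins the queue of this side, unless already in it. If it is first, it reads the four banks, prepares the write on the tape, and increments $c$.
3. If $c>12R$, it leaves both queues and sets $c=0$.

Choose $Q$ and the timer large enough for this computation. Space and time are polynomial in $RS$. A *pass* is a sequence of jobs that takes $c$ from 0 back to 0.

**Flags.** A controller *watches* the stored bits in its window, its own tape, timer and counter, and the presence of its own name in a queue. If a cell is out after an update, its flag is lowered. Otherwise the flag stays raised if it was raised. It is also raised if the right neighbor's flag is raised, or if a watched field of the cell was nonzero before or after the update.

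Zero encodes idle, rest, blank, empty and lowered. Updates reset unused fields and invalid codes to zero. Each field has boundedly many values, which defines $s_0$. An all-zero neighborhood is unchanged by an update.

### 4.3. Analysis

**Lemma 1.** *(i) Suppose no error occurs in the window between a launch and the next return. Then, whatever the initial state, the message passes successively through cells $1,\dots,L$ and back. At the return no cell is out.*

*(ii) Within $O(L^2)$ fault-free periods, either a launch occurs or all cells become idle.*

*Proof.* (i) At the launch, cell 0 is out and cell 1 is idle. Suppose cells $0,\dots,j$ are out and cell $j+1$ is idle. None of them can change phase until cell $j+1$ turns out, and it does so only when cell $j+2$ is idle. The pattern therefore extends to $L$. The cells then turn back in reverse order, and none can turn out again before the return.

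(ii) A cell that turns out cannot become idle while its left neighbor stays out. Without launches, cell $j$ therefore turns out at most $j$ times, so there are $O(L^2)$ phase changes.

Some change is enabled unless all cells are idle. If no cell is out, any back cell can change. Otherwise let $j$ be the rightmost cell that is out. Either $j$ can change, or $j+1$ is idle and can turn out, or $j+2$ is back and can turn idle. Each fault-free period thus contains a change. ∎

Call a job *clean* if no error occurs in its window while it runs. By Lemma 1(i), a clean job executes its program correctly from any initial state. We classify changes of stored bits in banks as follows.

- A change is *stray* unless it is made by the closing sweep of a clean job.
- A clean job is *disturbed* if a stray change occurs in its window while it runs.
- The write of an undisturbed clean job is *proper*. Every other change is a *glitch*.

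The *recorded* banks are the actual banks, except that a proper write takes effect all at once, with its last bit.

The run of $\mathcal M$ is now defined by letting $z_i$ be the most recent uniform value of recorded bank $i$. An *excursion* takes the bank from one uniform state $\sigma$ to the next, $\sigma'$. Suppose $\sigma'\neq\sigma$. If $\sigma'$ is obtained from $\sigma$ by iterating $f_i(z_{i-1},\cdot,z_{i+1})$, we record those updates at the end of the excursion. Otherwise we record an error. In each box that contains a moment when an update would have no effect, we also record one such update.

**Lemma 2.** *If an excursion of bank $i$ ends in an error, at least $R2^{-s}$ glitches hit banks $i-1,i,i+1$ during it.*

*Proof.* A clean job that finds itself first in a queue stays first until it ends, since the other controller can only add or remove its own name. Two clean jobs therefore cannot be at this stage on the same queue together. The other two banks of the side lie in no other window. Hence the four banks read by an undisturbed clean job do not change before its write. Every proper write is thus a repair or an allowed advance for the recorded banks.

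Suppose there are fewer than $R2^{-s}\le R/2$ glitches. If bank $i$ receives no advance, $\sigma$ keeps a majority and $\sigma'=\sigma$.

Otherwise, at the first advance the neighboring banks are uniform, with values $\sigma_\pm$. From then until the excursion ends, bank $i$ is not uniform, so its neighbors receive no advances. They keep majorities $\sigma_\pm$, and $z_{i\pm1}=\sigma_\pm$.

Let $O$ be the forward orbit of $\sigma$ under $f_i(\sigma_-,\cdot,\sigma_+)$, including $\sigma$. A plurality occupies at least $R2^{-s}$ slots. By induction over the writes, only glitches put values outside $O$ into slots, and the plurality stays in $O$. So $\sigma'\in O$, and no error is recorded. ∎

Fix $i$. A controller is *near* if its window meets blocks $i-5,\dots,i+5$. A *stretch* is an interval of periods of $\mathcal M'$ with no faults in blocks $i-20,\dots,i+20$. Its *interior* omits its first and last $U_0$ periods, where $U_0$ is given by the next lemma.

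**Lemma 3.** *There is $U_0$, polynomial in $Q$, such that the following hold in the interior of any stretch.*

*(i) Near controllers and their neighbors have no cell in phase out, except in the sweeps of clean jobs. The writes of near controllers are proper.*

*(ii) A pass of a near controller takes at most $U_0$ periods, and its sessions run from their first instruction without interference.*

*(iii) If the recorded banks in a near controller's window are at no moment all zero during $3U_0$ periods, it makes a complete pass in that time.*

*Proof.* All these windows lie in blocks $i-14,\dots,i+14$. By Lemma 1, any sweep in progress returns in polynomial time. The timer overflows after polynomially many work sweeps, from any initial value. So each controller soon rests with no cell out, and all its later jobs are clean. This gives (i).

A nonzero watched field raises a flag at the next update of its cell. If the controller rests, that flag reaches the root in $O(L)$ periods. In particular, a controller keeps running jobs while its counter is nonzero or its name is in a queue.

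A controller that is first in a queue advances its counter until it leaves, which happens within $6R+2$ jobs. If it rejoins, it does so at the back. Thus waiting times, and therefore passes, have polynomial length. A controller stays first throughout its session. Enlarging $U_0$ to let any initial partial pass finish gives (ii).

For (iii), let the current pass end. Recorded contents lag actual contents by at most one sweep, so some stored bit is nonzero soon afterwards. This starts a new pass. ∎

A bank that is not uniform is not zero. By (ii) and (iii), each of the recorded banks $i-5,\dots,i+5$ is therefore uniform at some moment in any $3U_0$ interior periods.

Set $U=20QU_0$, fix $u=(i,t)$, and write $H=H(u)$.

**Lemma 4.** *Let $J$ be a time interval within periods $t-1,t,t+1$ of $\mathcal M$. The number of glitches on banks $i-1,i,i+1$ during $J$ is $O(s^2(H+Q))$. It is $O(s^2H)$ if each endpoint of $J$ is time 0 or lies in the interior of a stretch.*

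*Proof.* Consider a controller that covers one of these banks, or a neighbor of such a controller. A *stay* is a maximal interval in which one of its cells is out and is not hit by an error. The message of a stay is read at most once, except that an error at the reader may allow one more reading.

Stays therefore form chains. A chain begins at a launch, at an error (at most two per error), or at the start of $J$ (at most $L+1\le6Q$). Each chain changes at most $s$ stored bits, and opening and work launches carry no permit.

Consider a closing launch other than the first or last in $J$. It belongs to a clean job unless an error occurs between the preceding and following closing launches. An error itself changes at most one stored bit. Hence there are $O(s(H+Q))$ stray changes.

Each stray change disturbs at most two jobs, and each disturbed job changes at most $s$ bits. Jobs that straddle an endpoint of $J$ add $O(s)$ changes. This proves the first bound. Under the extra hypothesis, Lemma 3(i) removes all contributions from the endpoints. ∎

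*Proof of Theorem 3.* (a) Suppose $H\ge Q$, and let $J$ consist of all three periods. At most one excursion ending in period $t$ starts before $J$. Excursions of one bank are disjoint, so Lemmas 2 and 4 give
$$F(u)\le2+O(s^2H)/\lceil R2^{-s}\rceil.$$
The first term is absorbed because $H\ge Q\ge R$.

Suppose $H<Q$. Each of the three periods then contains a stretch of length $20U_0$. Start $J$ in the interior of the first, at a moment when bank $i$ is uniform, or at time 0 if $t=0$. End $J$ in the interior of the third. Lemmas 2 and 4 give the required bound on errors.

It remains to find an update in $u$. If an update would have no effect at some moment, one was recorded. Otherwise $(z_{i-1},z_i,z_{i+1})\ne0$ throughout the period. By Lemma 3(iii), the responsible controller makes a complete pass during the middle stretch, and this updates cell $i$.

(b) Here all three periods form one stretch. Early in period $t-1$, bank $i$ is uniform. From then on it changes only in sessions that take it directly from one uniform value to another. Each stored bit therefore agrees with the corresponding bit of a value taken by $z_i$ during the three periods.

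(c) By the argument for (b), banks $i-5,\dots,i+5$ are zero from early in period $t-1$. Each controller covering block $i$ finishes its current pass and at most one more. The last job of that pass zeroes the counter and leaves both queues. Its closing sweep clears the tape and timer and lowers every flag. Nothing can raise a flag again, so the track becomes and remains zero. ∎

## 5. The Lower Bound

### 5.1. From Arrays to Substitution Models

Let $\Sigma_0=\{0,1\}^{s_0}$, ordered with zero first, and name two letters of $\mathscr A$ as 0 and 1. We represent each cell of an array of width $s_0$ by a *segment* of $h$ sites.

A segment has one *free* site for each nonzero $\sigma\in\Sigma_0$. Its other sites are *pinned* to 0 or 1. It begins with pinned letters 1110. Next come pinned letters naming the cell's rule, and then the free sites, with a pinned 0 after each of these letters and sites. There are finitely many possible rules, so $h$ is a constant.

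The *value* of a segment is the largest $\sigma$ whose free site holds 1, or zero if there is none. Its *target* is the result of applying its rule to its own and its neighbors' values. The *canonical form* of $\sigma$ has correct pinned letters, a 1 at free site $\sigma$, and 0 at the other free sites. The canonical form of zero, with 0 at every free site, is the *ground state*.

When the target is $\sigma$, the *prescribed substitution* is the following.

- If $\sigma\neq0$ and free site $\sigma$ does not hold 1, write 1 there.
- Otherwise write 0 at the lowest other free site that does not hold 0, if there is one.

This either preserves the value or changes it to $\sigma$. For a fixed target, fewer than $|\Sigma_0|$ such substitutions reach its canonical form.

Take $k=4h$. If the pinned letters of a segment are correct, each of its free sites can locate the segment from the nearest 111 on its left. It can then compute the prescribed substitution from its context. Set $\phi=1$ when this computation prescribes the substitution in question, and $\phi=\eta$ otherwise, for a small rational $\eta\le1/2$.

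The three site classes are free, pinned to 0, and pinned to 1. At free sites let $\gamma_i(b)=1$. At pinned sites let $\gamma_i(b)=\eta^{-2}$ for the pinned letter and $\gamma_i(b)=\eta$ for the others. We allow *padding* segments, entirely pinned to 0, to be appended. Their ground state is all 0.

We realize the process from all initial sequences with the same independent Poisson *marks*. For each site $i$ and letter $b$, *forced* marks arrive at rate $\eta\gamma_i(b)$ and write $b$. *Conditional* marks arrive at rate $(1-\eta)\gamma_i(b)$ and write $b$ only if $\phi(b;\tilde x_i)=1$. It is convenient to define marks at negative times too.

For a finitely supported function $\xi$ from boxes to nonnegative integers, let $|\xi|$ be its sum.

**Lemma 5.** *For every $\beta_0>0$ there are $\eta$ and an integer period $\tau$, independent of the array, with the following properties. From a canonical initial sequence, the segment values form a run of the array. Its fault counts are bounded by variables $\hat F_0$ that depend only on the marks and satisfy*
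$$\Pr(\hat F_0\ge\xi)\le\beta_0^{|\xi|}\quad\text{for all }\xi.$$
*Suppose $\hat F_0=0$ at $(j,t-1)$ and $(j,t)$, and cells $j-1,j,j+1$ are zero in these periods. Then segment $j$ is in its ground state throughout period $t$. For padding segments, the condition on $\hat F_0$ suffices.*

*Proof.* Call box $(j,t)$ *noisy* if either of the following holds.

- During periods $t-1,t$, the segment has a forced mark at a free site, or a mark for a wrong letter at a pinned site.
- Some pinned site has no forced mark for its pinned letter in period $t-1$.

In a box that is not noisy, the pinned letters are correct and every substitution is prescribed. Changes of value in such boxes are updates. We declare all other changes to be errors.

Call a box *slow* unless it contains a unit time interval with two properties. The free sites of the adjacent segments have no marks in it. Each of its $|\Sigma_0|$ equal parts contains a conditional mark for every free site of the segment and every letter. Padding boxes are never slow.

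If a box is neither noisy nor slow, then during this interval either the value changes or the segment reaches the canonical form of its target. In the second case we record an update with no effect. This also proves the assertion about ground states.

Let $N$ be the number of marks at free sites in the box, and put
$$\hat F_0=\mathbf 1_{\rm slow}+(1+N)\mathbf 1_{\rm noisy}.$$
We have $\Pr(\text{slow})\to0$ as $\tau\to\infty$, uniformly in $\eta$. For fixed $\tau$, $\Pr(\text{noisy})\to0$ as $\eta\to0$, while $N$ is Poisson with mean independent of $\eta$. So for any $\theta>2$ we can arrange $\mathbb E\theta^{\hat F_0}\le2$. Then $\Pr(\hat F_0(u)\ge j)\le(2/\theta)^j$ for $j\ge1$.

Boxes whose positions agree modulo 3 and whose periods agree modulo 2 are independent. One of these six families carries at least $|\xi|/6$. Choose $\theta$ with $(2/\theta)^{1/6}\le\beta_0$. ∎

### 5.2. The Verifying Array

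Take a formula with $m$ clauses from the gap theorem, with $m$ large. Put $\Lambda=\log m$ and $M=\lceil\Lambda^A\rceil$, where the constant $A$ is chosen below. The array $\mathcal V$ checks $M$ copies of the formula. Each cell has a buffer, which may hold a *ticket*, and an *alarm* bit.

On the left there are $M$ consecutive cells for each variable $\alpha$. Given an assignment $w$, the initial state $z^w$ has the *decided* ticket $(1,\alpha,w_\alpha)$ in the first of them. The others hold *undecided* tickets $(\kappa,\alpha,?)$ for $\kappa=2,\dots,M$, in order.

On the right there is one cell for each copy $\kappa$ and each clause. Its buffer starts empty and its alarm starts on. The total length is $\ell\le4Mm$. The rules are as follows.

1. Ticket $(\kappa,\alpha,?)$ becomes $(\kappa,\alpha,b)$ when its left neighbor holds the decided ticket $(\kappa-1,\alpha,b)$.
2. An empty buffer copies a decided ticket from its left neighbor.
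3. A decided ticket is erased if the left neighbor does not hold it, and either the right neighbor holds it or the cell is last.
4. An alarm turns off when its cell receives a ticket of its own copy that satisfies its clause.

The width is $O(\Lambda)$ and the circuits have size $\Lambda^{O(1)}$.

**Lemma 6.** *If $w$ satisfies the formula, a fault-free run from $z^w$ is zero from period $6\ell$ on. If the formula is unsatisfiable, then in any run from $z^w$ with $e$ errors, at least $\delta Mm-(d+1)e$ alarms never turn off.*

*Proof.* Without faults, a ticket cannot leave before its right neighbor is decided. So all tickets are decided according to $w$ within $M$ periods. Each ticket occupies an interval of cells that moves right.

Number the tickets from the right. Counting periods from the time all are decided, ticket $g$ has reached cell $j$ by time $j+3g$ and has left it by time $j+3g+2$. This follows by induction from two observations. It enters $j$ within one period of reaching $j-1$ and of ticket $g-1$ leaving $j$. It leaves $j$ within one period of reaching $j+1$ and leaving $j-1$. Every ticket thus visits every clause cell and disappears, and all alarms turn off.

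In an arbitrary run, each initial ticket acquires at most one value, since undecided tickets are never copied. These values define one assignment per copy, completed arbitrarily. Together the assignments violate at least $\delta Mm$ clauses. An error alters one alarm and introduces at most one further ticket, which can turn off at most $d$ alarms. ∎

### 5.3. Bounds for the Hierarchy

Fix an odd $R$ with $C_0s_0^2/\lceil R2^{-s_0}\rceil\le1/246$. Let $Q,U$ be the constants that Theorem 3 gives for this $R$ and for arrays of width $s_0$. Put $K=\lceil\log_2(10\log_2m)\rceil$.

Let $\mathcal M_{K+1}=\mathcal V$. Apply Theorem 3 with one copy per bank to obtain $\mathcal M_K$. Apply it $K$ more times with the fixed $R$ to obtain $\mathcal M_{K-1},\dots,\mathcal M_0$. Represent $\mathcal M_0$ as in Section 5.1, possibly with padding, and let $n$ be the total number of sites.

Write $\mathbf x^w$ for the resulting encoding of $z^w$ and $\mathbf x^\circ$ for the encoding of zero. Let $T$ be the duration of $14\ell$ periods of $\mathcal V$.

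We measure space and time in level-0 boxes, using the maximum norm. Let $\rho_v$ be the longer side of a level-$v$ box, so $\rho_v=U^v$ for $v\le K$. There is a constant $B\ge1$, *independent of $A$*, such that $\rho_{K+1}$, $2^K$ and the squared width of $\mathcal V$ are at most $\Lambda^B$ for large $m$. Fix
$$A=6B+2,\qquad G=Mm/\Lambda^{4B}.$$
Then $G\ge m$. Both $T$ and the unpadded length lie between $m$ and $m\Lambda^{O(1)}$.

For $v<K$, define $\hat F_{v+1}(u)$ by summing $\hat F_v$ over the region of $W(u)$, dividing by 246, and rounding down. By Theorem 3(a), $\hat F_v$ bounds the fault counts at level $v$. It depends only on the marks.

**Lemma 7.** *For any $\beta>0$, a small enough $\beta_0$ gives $\Pr(\hat F_v\ge\xi)\le\beta^{2^v|\xi|}$ for all $v\le K$ and all $\xi$.*

*Proof.* Suppose the bound at level $v$ is $\beta_v^{|\xi|}$, and let $D=123QU$. If $\hat F_{v+1}\ge\xi$, then for each $u$ there is a function $\xi_u\le\hat F_v$, supported in the region of $W(u)$, with $|\xi_u|=246\,\xi(u)$. There are at most $D^{246|\xi|}$ choices of these functions.

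A box lies in at most 123 such regions, so their pointwise maximum has sum at least $2|\xi|$. We may therefore take $\beta_{v+1}=D^{246}\beta_v^2$. This gives $\beta_v\le(D^{246}\beta_0)^{2^v}$. ∎

We fix $\beta\le1/2$ small enough for the estimates (2) and (3) below. This fixes the model.

There are at most $m^3$ level-$K$ boxes before time $2T$, and $\beta^{2^K}\le m^{-10}$. Summing over those boxes,
$$\Pr\Big(\sum\hat F_K\ge j\Big)\le m^{-7j}.\tag{1}$$

Call a level-0 box *$v$-exposed* if a level-$v$ box with $\hat F_v>0$ lies within distance $100\rho_{v+1}$ of it. Call it *exposed* if this holds for some $v\le K$.

Each alarm bit has a *designated bit* at level 0, found by following its first copy down through the levels. Its *designated box* is the box of that bit containing time $T$.

For an unexposed box $o$ at a time in $[T/2,T]$, we have the following two facts.

- **(E1)** If $o$ is designated and its alarm is constant up to time $3T/2$, the designated bit agrees with the alarm.
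- **(E2)** If $\mathcal V$ is zero from period $6\ell$ up to time $3T/2$, the segment is in its ground state throughout $o$.

To see this, apply Theorem 3(b) or (c) downward from level $K+1$, and then Lemma 5 for (E2). A conclusion within distance $\theta$ of $o$ at level $v$ needs hypotheses only within distance $\theta+22\rho_{v+1}$. Starting from $\theta=2$, these radii stay below $100\rho_{v+1}$.

**Lemma 8.** *Let $\lambda=\lceil\Lambda^{C_1}\log n\rceil$ for a sufficiently large constant $C_1$. As $m\to\infty$, the following hold.*

*(i) With probability $1-o(1)$, $\hat F_K=0$ up to time $2T$, and there is no exposed path. An exposed path is a sequence of $\lambda$ distinct level-0 boxes starting by time $T$, with consecutive distances at most 5, at least half of which are exposed.*

*(ii) With probability at least $1-e^{-G}$, $\mathcal V$ has at most $\delta Mm/(2d+2)$ errors up to time $3T/2$, and at most $\delta Mm/8$ designated boxes are exposed.*

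*Proof.* Here $c,c'$ denote positive constants independent of $v$, $m$ and $\beta$.

(i) The first assertion follows from (1). Given it, an exposed path has at least $\lambda2^{-v-2}$ boxes that are $v$-exposed, for some $v<K$. One level-$v$ box exposes $O(\rho_{v+1}^2)$ boxes. So we can select
$$j=\lceil c\lambda/(2^v\rho_{v+1}^2)\rceil$$
distinct level-$v$ boxes with $\hat F_v>0$ that expose boxes of the path.

List them in order along the path. Their consecutive distances sum to at most $5\lambda+O(j\rho_{v+1})$, which is at most $\varrho j$ with $\varrho=O(2^v\rho_{v+1}^2)$. There are at most $n^3$ choices for the first box. The displacements can be chosen in at most $4^j\binom{2\lceil\varrho\rceil j+2j}{2j}=O(\varrho^2)^j$ ways. By Lemma 7, such a list exists with probability at most
$$n^3\big(c'4^vU^{4v+4}\beta^{2^v}\big)^j\le n^32^{-j}.\tag{2}$$
For large $C_1$ we have $j\ge5\log_2n$. Now sum over $v$.

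(ii) By Theorem 3(a), the number of errors of $\mathcal V$ is $O(\Lambda^B\sum\hat F_K)$. So (1) bounds the probability that the first assertion fails by $\exp(-cMm/\Lambda^B)$.

If the second fails, at least $\delta Mm2^{-v-4}$ designated boxes are $v$-exposed for some $v\le K$. They lie in one period, so one level-$v$ box exposes $O(\rho_{v+1})$ of them. Hence $\hat F_v>0$ at $j=\lceil cMm/(2^v\rho_{v+1})\rceil$ boxes among $O(Mm\rho_{v+1}^2)$ candidates. This has probability at most
$$\big(c'2^v\rho_{v+1}^3\beta^{2^v}\big)^j\le2^{-j}.\tag{3}$$
For $v<K$ the inequality holds by the choice of $\beta$. For $v=K$ it holds because $\beta^{2^K}\le m^{-10}$. Finally, $j\ge cMm/\Lambda^{2B}$, so the sum of all these probabilities is at most $e^{-G}$. ∎

### 5.4. Proof of Theorem 1

Assume that $\lambda\le T/(2\tau)$, which holds without padding. Let $\mathbf x$ be $\mathbf x^w$ for the all-false assignment. Simulate the model to draw $\mathbf Y\sim p_T(\cdot\mid\mathbf x^\circ)$. This takes time polynomial in $n$ and $T$, up to a total variation error $o(1)$. We show that satisfiability is determined by
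$$\mathcal L=\log\frac{p_T(\mathbf Y\mid\mathbf x)}{p_T(\mathbf Y\mid\mathbf x^\circ)}.$$

**Unsatisfiable formulas.** Let $\mathcal E$ be the set of sequences in which at most $\delta Mm/8$ designated bits equal 1. From $\mathbf x^\circ$, the array $\mathcal V$ stays zero unless it has an error. Lemma 8 and (E1) therefore give $\mathbf Y\in\mathcal E$ with probability $1-o(1)$.

Start instead from $\mathbf x$, and suppose the event in Lemma 8(ii) holds. By Lemma 6, at least $\delta Mm/2$ alarms stay on. By (E1), at least $3\delta Mm/8$ designated bits equal 1 at time $T$. Consequently
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\mathbf Y)e^{\mathcal L}\big]=\sum_{\mathbf y\in\mathcal E}p_T(\mathbf y\mid\mathbf x)\le e^{-G}.$$
By Markov's inequality, $\mathcal L\le-9G/10$ with probability $1-o(1)$.

**Satisfiable formulas.** Let $w$ be a satisfying assignment. Run the processes from $\mathbf x^w$ and $\mathbf x^\circ$ with the same marks. We claim that they agree at time $T$ on the event in Lemma 8(i). The argument is a form of disagreement percolation [16].

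On that event $\mathcal V$ is fault-free up to time $3T/2$, so in both processes it is zero from period $6\ell$. By (E2), the processes can disagree during $[T/2,T]$ only in exposed boxes. A new disagreement can arise only at a conditional mark whose context already contains one.

Tracing a disagreement back from $T$ to $T/2$ and removing loops gives at least $T/(2\tau)\ge\lambda$ distinct exposed boxes, with consecutive distances at most 2. This is an exposed path, a contradiction.

Next we compare $\mathbf x$ with $\mathbf x^w$. They differ only in the encodings of one cell of $\mathcal V$ per variable. So they differ on a set $I$ of at most $D=\lceil m\Lambda^{2B}\rceil$ sites. Let $I^+$ be the set of sites within distance $k$ of $I$, and put $t_0=1/(D\Lambda)$.

Let $\Omega$ be the event that $I^+$ has no marks during $[0,t_0]$. It has probability $1-o(1)$. Let $\Omega'$ be the event that its only marks in that time are one forced mark at each site of $I$, writing the letter of $\mathbf x^w$. Forced marks have rate at least $\eta^2$, so
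$$\Pr(\Omega')\ge(\eta^2t_0)^D\Pr(\Omega).$$
From time $t_0$ on, the process from $\mathbf x$ given $\Omega'$ has the same law as the process from $\mathbf x^w$ given $\Omega$. Therefore
$$p_T(\mathbf y\mid\mathbf x)\ge(\eta^2t_0)^D\,\tilde p(\mathbf y),$$
where $\tilde p(\mathbf y)$ is the probability that $\Omega$ holds and both coupled processes end at $\mathbf y$.

We have $\tilde p\le p_T(\cdot\mid\mathbf x^\circ)$, and $\tilde p$ has total mass $1-o(1)$. So $\tilde p(\mathbf Y)\ge p_T(\mathbf Y\mid\mathbf x^\circ)/2$ with probability $1-o(1)$. By the choice of $A$, this gives
$$\mathcal L\ge-O(m\Lambda^{2B+1})\ge-G/10.$$

**Islands.** Suppose the event in Lemma 8(i) holds for the marks that generate $\mathbf Y$. Consider a segment in which $\mathbf Y$ differs from $\mathbf x$ or from $\mathbf x^\circ$. By (E2), either it represents a bank cell of $\mathcal M_0$ or its box at time $T$ is exposed.

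An island of more than $h\lambda$ sites would give $\lambda$ such segments with consecutive distances at most 5. At most $(5\lambda/Q+2)Rs_0\le\lambda/2$ of them represent bank cells, so they would form an exposed path. Thus both instances have $r_\star\le h\lambda\le\log^Cn$ for large $C$.

**Running times.** Estimates of both likelihoods within a factor $e^{G/10}$ decide satisfiability, by comparing the estimate of $\mathcal L$ with $-G/2$. Taking medians of repeated estimates makes the failure probability small. For large $C$, we have both $T/\log^CT\le G/10$ and $T/\log^CT=o(m_0)$.

Without padding, $n$ and $T$ are $m_0\log^{O(1)}m_0$. A polynomial-time algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. An algorithm as in part 2 would decide 3-SAT in time $2^{o(m_0)}$.

For part 3, pad until $\log n=(1+o(1))T/\log^{C_2}T$. For large $C_2$, we still have $\lambda\le T/(2\tau)$, and also $\log n=o(m_0)$. Moreover $T\le\log n\,(\log\log n)^{C_2+1}$. A polynomial-time algorithm on these instances would again decide 3-SAT in time $2^{o(m_0)}$. ∎

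## 6. Conclusion

For neighborhood models with site-dependent base rates, the worst-case cost of approximating the likelihood is governed by the divergence time. Exponential dependence on the island size can be avoided. Under ETH, exponential dependence on $T$ cannot, apart from logarithmic factors in the exponent.

The hard model has a very large context and very unequal rates. The theorem therefore does not show hardness for the CpG or somatic hypermutation models used in practice. It is also a worst-case result: $\mathbf Y$ is typical for the ancestor $\mathbf x^\circ$, but need not be typical for $\mathbf x$.

It remains open whether one site class suffices, which would seem to need a version of the homogeneous construction in [7] that erases its history. It is also open whether the power of $\log\log n$ in Corollary 1 can be removed.

## Appendix A. Proof of Theorem 2

We truncate the number of jumps per site, as in [4, 13], and apply a product-form estimator [11].

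Give each site a Poisson clock of rate $\nu=a\tilde\gamma_{\max}$. At a ring, the site takes letter $b\ne x_i$ with probability $\tilde\gamma_i(b;\tilde x_i)/\nu$ and otherwise keeps its letter. After multiplication by $a$, all these probabilities lie in $[\kappa^{-1},\kappa]$ for a constant $\kappa$.

A *history* of site $i$ lists its $m_i$ ring times and the letters chosen. Let $\mu_i$ be the law of a history with uniformly chosen letters, conditioned to end at $y_i$. The conditioning event has probability
$$c_i=(1-e^{-\nu T})/a+e^{-\nu T}\mathbf 1_{x_i=y_i}.$$
With $\mu=\prod_i\mu_i$, we have
$$p_T(\mathbf y\mid\mathbf x)=\Big(\prod_ic_i\Big)\mathbb E_\mu W,\qquad W=\prod_iw_i.$$
Here $w_i$ is the product, over the rings at $i$, of $a$ times the probability of the chosen letter. It depends only on the histories in the context of $i$, and it lies in $[\kappa^{-m_i},\kappa^{m_i}]$.

Suppose $\max_jm_j=m\ge2$ is attained at site $i$. Replacing the history of $i$ by one with a single ring changes $W$ by a factor of at most $\kappa^{2(k+1)m}$. Also $\mu_i(m_i=m)/\mu_i(m_i=1)=(\nu T)^{m-1}/m!$. Hence
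$$\mathbb E_\mu\big[W;\ \max_jm_j=m\big]\le n\,\kappa^{2(k+1)m}\,\frac{(\nu T)^{m-1}}{m!}\ \mathbb E_\mu W.$$
Discarding histories with more than $m_*=O(1+T+\log(n/\varepsilon))$ rings therefore loses at most a fraction $\varepsilon/3$ of the likelihood.

Condition each $\mu_i$ on $m_i\le m_*$, an event whose probability is explicit. Let $Z$ be the mean of $W$ under the conditioned product law. Changing one history now changes $W$ by a factor of at most
$$\Gamma=\kappa^{2(k+1)m_*}=(ne^T/\varepsilon)^{O(1)}.$$

Draw $N$ independent histories at each site, and let $\hat Z$ be the average of $W$ over all $N^n$ combinations. This estimator is unbiased. Dynamic programming along the sequence computes it with $O(nN^{k+1})$ evaluations of the $w_i$.

Suppose two combinations use the same sample at exactly the sites in a set $I$. Resampling those sites in one of them shows that $\mathbb E[WW']\le\Gamma^{|I|}Z^2$. Such pairs form at most a fraction $N^{-|I|}$ of all pairs, so
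$$\mathbb E\hat Z^2\le(1+\Gamma/N)^nZ^2.$$
By Chebyshev's inequality, $N=O(n\Gamma/\varepsilon^2)$ gives relative error $\varepsilon/3$ with probability at least $3/4$. Multiplying $\hat Z$ by the $c_i$ and by the probabilities $\mu_i(m_i\le m_*)$ gives the required estimate. ∎
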